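# A Short Proof of the Decision Diagram Reformulation of Integer Bilevel Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Vásquez, Lozano, and van Hoeve showed that an optimistic linear bilevel program with bounded integer variables has an exact single-level reformulation, built on a decision diagram that encodes all solutions of the follower's constraints. They also linearized it, with the range of the follower's objective as big-M constant. We prove both results, with the same models and the same constant, by one cycle of three implications. The proof consists of a shortest-path computation and a telescoping sum. It needs no network flow model, strong duality, or complementary slackness. The same argument gives the dual bounds from restricted diagrams and, for exact diagrams, characterizes the valid big-M constants.

**Keywords** Bilevel Optimization · Decision Diagrams · Shortest Paths

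**Mathematics Subject Classification (2020)** 90C10 · 91A65 · 90C35

## 1 Introduction

In a bilevel program, a leader makes a decision and a follower answers by solving an optimization problem that depends on it [4]. A single-level reformulation must express the optimality of this answer through ordinary constraints. For a linear programming follower, a dual solution serves as the certificate. For an integer follower, Vásquez, Lozano, and van Hoeve [10] obtain a certificate from a decision diagram. Their main theorem [10, Props. 2–4] concerns optimistic linear bilevel programs with bounded integer variables. It states that an exact diagram yields an exact bilinear reformulation, which remains exact after linearization with an explicit constant $M$.

Their proof has four stages. It expresses the follower's value function as a capacitated flow problem, and applies strong duality to obtain the bilinear model. It then removes the bilinear terms by complementary slackness for a second flow problem with rescaled capacities. Finally, it bounds the multipliers by building a dual vector and repairing it path by path.

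**Contributions** We replace the four stages by one direct argument. The multipliers need not be found by optimization and bounded afterwards: they can be set to their big-M upper bounds from the start. Shortest-path distances then supply the remaining variables of the linear model. A solution of the linear model also solves the bilinear model, and a solution of the bilinear model certifies follower optimality when its constraints are summed along one path. This cycle proves exactness, the linearization, and the value of $M$ together, without appeal to any other result.

The ingredients come from three lines of earlier work. The first is the use of distances as node potentials, which is classical [9, Ch. 8]. The second is the replacement of a forbidden choice by a penalized one. This is standard in network interdiction [2,3] and underlies the integer L-shaped cuts [5]. Zhou, Jiang, and Shen [12] develop it for bilevel value functions with binary leader variables. The third is the dualization of network models of the second stage, as in [7] for stochastic programs, in [6] for blocking constraints, and in [8] for arc costs that depend on the leader.

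The closest construction appears in a sequel to [10] by the same authors [11, Sect. 3.1]. For a different network, which encodes the graph of the value function, they write down explicit dual solutions, including one with multipliers $0$ or $M$ for a sufficiently large $M$. Their derivation invokes strong duality and [10, Prop. 3]. Our contribution is the observation that multipliers of this form prove the entire theorem of [10], including its constant, so that the duality stages can be dropped.

**Organization** Section 2 defines the problem. Section 3 states and proves the theorem. Section 4 draws two consequences from the proof, and Section 5 concludes.

## 2 Problem Definitions

We consider the optimistic bilevel program

$$
\begin{aligned}
\min_{x,y}\ & c_L^\top x+c_F^\top y\\
\text{s.t. } & Ax+By\leqslant b_L,\quad x\in\{0,1\}^{n_L},\\
& y\in\operatorname{argmin}\{d^\top \bar y:\ \bar y\in\mathbb Y(x)\},
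\end{aligned}
\tag{1}
$$

with real data, where $\mathbb Y(x):=\{y\in\{0,1\}^{n_F}: Cx+Dy\leqslant b_F\}$. As in [10], this covers bounded integer variables. Each is written as its lower bound plus a binary expansion, and its upper bound is kept as a constraint of the player who controls it.

The solution set of the follower's constraints and the high point relaxation are

$$
\begin{aligned}
\mathbb Y(\cdot)&:=\{(x,y):\ x\in\{0,1\}^{n_L},\ y\in\mathbb Y(x)\},\\
H&:=\{(x,y)\in\mathbb Y(\cdot):\ Ax+By\leqslant b_L\}.
\end{aligned}
$$

We assume $\mathbb Y(\cdot)\neq\varnothing$, since otherwise (1) and both models below are infeasible. The follower's value function is $\phi(x):=\min\{d^\top y: y\in\mathbb Y(x)\}$. By definition, a pair is feasible for (1), or *bilevel-feasible*, if and only if

$$
(x,y)\in H\quad\text{and}\quad d^\top y\leqslant\phi(x).
$$

An *exact reformulation* of (1) is a model with the same objective whose feasible set projects onto the set of bilevel-feasible pairs.

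## 3 Exactness of the Reformulation

We describe the diagram and the two models of [10], and then give the proof.

### 3.1 The Decision Diagram

A decision diagram $\mathcal D$ [1] is a finite layered directed graph with node set $\mathcal N$ and arc set $\mathcal A$. Its first layer is $\{r\}$, its last layer is $\{t\}$, and every arc leads from one layer to the next. Parallel arcs are allowed. The layers other than the last correspond one-to-one to the components of $(x,y)$. In [10] the components of $y$ come first, but the order plays no role here.

Each arc $a$ assigns a value $\nu_a\in\{0,1\}$ to the variable of the layer it leaves. If this variable is $y_{i(a)}$, then $a$ is a *follower arc* and has length $l_a=d_{i(a)}\nu_a$. If it is $x_{i(a)}$, then $a$ is a *leader arc* and has length $l_a=0$. Every $r$-$t$ path $p$ thus encodes a binary pair $(x^p,y^p)$. Writing $w(p):=\sum_{a\in p}w_a$ for any vector $w$ indexed by arcs, we have $l(p)=d^\top y^p$. The diagram is *exact* if the encoded pairs form the set $\mathbb Y(\cdot)$, and *restricted* if they form a subset of it.

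Let $\mathcal A^0$ and $\mathcal A^1$ be the sets of leader arcs with values $0$ and $1$, and define

$$
\kappa_a(x):=\begin{cases}1-x_{i(a)} & \text{if } a\in\mathcal A^0,\\ x_{i(a)} & \text{if } a\in\mathcal A^1,\\ 1&\text{if } a \text{ is a follower arc.}\end{cases}
$$

For a fixed binary $x$, we call $a$ *open* if $\kappa_a(x)=1$ and *closed* if $\kappa_a(x)=0$. Hence $x^p=x$ if and only if all arcs of $p$ are open.

### 3.2 The Bilinear and Linear Models

Let $P(\mathcal D)$ be the set of vectors $\xi=(\pi,\mu)\in\mathbb R^{\mathcal N}\times\mathbb R_+^{\mathcal A}$ such that $\pi_t=0$, $\mu_a=0$ on all follower arcs, and

$$
\pi_u-\pi_v\leqslant l_a+\mu_a\qquad\text{for all } a=(u,v)\in\mathcal A. \tag{2}
$$

Both models minimize $c_L^\top x+c_F^\top y$ over $(x,y)\in H$ and $\xi\in P(\mathcal D)$. The *bilinear model* adds the constraint

$$
d^\top y\leqslant \pi_r-\sum_{a\in\mathcal A}\kappa_a(x)\,\mu_a. \tag{3}
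$$

The *linear model* instead adds the constraints

$$
d^\top y\leqslant\pi_r,\qquad \mu_a\leqslant M\bigl(1-\kappa_a(x)\bigr)\quad\text{for all } a\in\mathcal A. \tag{4}
$$

In [10], $\mu_a$ is called $\lambda_a$ on $\mathcal A^0$ and $\beta_a$ on $\mathcal A^1$. With these names, the bilinear model is their model (8), and (4) is their system (9). Their constant is $M=\theta-L$, where

$$
\theta:=\max\{d^\top y:(x,y)\in\mathbb Y(\cdot)\},\qquad L:=\min\{l(p): p\text{ is an } r\text{-}t\text{ path}\}.
$$

For an exact diagram, $\theta-L$ is the range of $d^\top y$ over $\mathbb Y(\cdot)$, and is therefore nonnegative.

### 3.3 The Theorem and Its Proof

**Theorem 1** (Vásquez, Lozano, and van Hoeve [10, Props. 2–4]) *Let $\mathcal D$ be exact and let $M\geqslant\theta-L$. For every $(x,y)\in H$, the following are equivalent:*

- (a) $d^\top y\leqslant\phi(x)$;
- (b) *some $\xi\in P(\mathcal D)$ satisfies* (4);
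- (c) *some $\xi\in P(\mathcal D)$ satisfies* (3).

*Hence the bilinear and linear models are exact reformulations of* (1).

*Proof* (a) ⇒ (b). Set $\mu_a:=M(1-\kappa_a(x))$, which is $M$ on closed arcs and $0$ on open arcs. Then

$$
l(p)+\mu(p)\geqslant d^\top y\qquad\text{for every } r\text{-}t\text{ path } p. \tag{5}
$$

Indeed, if all arcs of $p$ are open, then $y^p\in\mathbb Y(x)$, so $l(p)\geqslant\phi(x)\geqslant d^\top y$. Otherwise, $l(p)+\mu(p)\geqslant l(p)+M\geqslant\theta\geqslant d^\top y$.

Let $h_u$ be the distance from $r$ to $u$ under the arc lengths $l+\mu$, and set $\pi_u:=h_t-h_u$. Then $\pi_t=0$, and (2) is the triangle inequality $h_v\leqslant h_u+l_a+\mu_a$. By (5), $\pi_r=h_t\geqslant d^\top y$.

(If $\mathcal D$ has nodes that cannot be reached from $r$, compute $h$ after adding an arc of length $2\|d\|_1$ from $r$ to each of them. Every new $r$-$t$ path has length at least $\|d\|_1\geqslant d^\top y$, so the argument is unchanged.)

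(b) ⇒ (c). By (4), $\mu$ vanishes on open arcs, so the sum in (3) is zero.

(c) ⇒ (a). Let $p$ be a path that encodes $x$ together with an optimal response to $x$. All its arcs are open, and $l(p)=\phi(x)$. Summing (2) along $p$, and using $\pi_t=0$ and $\mu\geqslant0$, gives

$$
\pi_r\leqslant l(p)+\mu(p)\leqslant\phi(x)+\sum_{a\in\mathcal A}\kappa_a(x)\,\mu_a.
$$

Together with (3), this yields $d^\top y\leqslant\phi(x)$. □

*Example 1* Let $n_L=n_F=1$ and $H=\mathbb Y(\cdot)$, and let the follower minimize $y$ subject to $y\geqslant x$. Then $\phi(x)=x$. An exact diagram has follower arcs $(r,u_0)$ and $(r,u_1)$ with values $0$ and $1$. It has one leader arc from $u_0$ to $t$, with value $0$, and two from $u_1$ to $t$, with values $0$ and $1$. Take $M=\theta-L=1$. For $(x,y)=(1,1)$, the proof puts $\mu_a=1$ on the two leader arcs of value $0$ and obtains

$$
(\pi_r,\pi_{u_0},\pi_{u_1},\pi_t)=(1,1,0,0).
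$$

For $(x,y)=(0,0)$, take the same $\pi$, with $\mu_a=1$ on $(u_0,t)$ and $\mu_a=0$ elsewhere. This vector lies in $P(\mathcal D)$ and satisfies (3) but not (4). Thus the two models have the same feasible pairs $(x,y)$, as the theorem asserts, although their feasible vectors $\xi$ can differ. □

## 4 Dual Bounds and Valid Constants

The results of this section are not needed for Theorem 1. Both follow by inspecting its proof.

### 4.1 Restricted Diagrams

We first recover the dual bounds of [10, Prop. 5], together with their linearization.

**Proposition 1** *Let $\mathcal D$ be restricted, and let $M\geqslant0$ satisfy $M\geqslant\theta-l(p)$ for every $r$-$t$ path $p$. Then every bilevel-feasible pair extends to a feasible solution of both models. In particular, their optimal values are lower bounds on that of* (1).

*Proof* The implications (a) ⇒ (b) ⇒ (c) use only these conditions on $M$ and the fact that every encoded pair belongs to $\mathbb Y(\cdot)$. □

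Here $\theta$ is still the maximum over all of $\mathbb Y(\cdot)$, which may exceed the length of a longest path in the restricted diagram.

### 4.2 Projection of the Linear Model

We next eliminate $\xi$ from the linear model, allowing fractional values of $x$ and $y$.

**Proposition 2** *Let $\mathcal D$ be exact or restricted, let $M\geqslant0$, and let $(x,y)\in[0,1]^{n_L}\times[0,1]^{n_F}$. Some $\xi\in P(\mathcal D)$ satisfies* (4) *if and only if*

$$
d^\top y\leqslant d^\top y^p+M\|x-x^p\|_1\qquad\text{for every } r\text{-}t\text{ path } p. \tag{6}
$$

*Proof* On a leader arc we have $1-\kappa_a(x)=|x_{i(a)}-\nu_a|$. Hence the upper bounds on $\mu$ in (4) add up to $M\|x-x^p\|_1$ along $p$. If $\xi\in P(\mathcal D)$ satisfies (4), summing (2) along $p$ gives (6). Conversely, set $\mu$ to its upper bounds. Then (6) is (5), and $\pi$ is constructed as in the proof of Theorem 1. □

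**Proposition 3** *Let $\mathcal D$ be exact and let $M\geqslant0$. The linear model is an exact reformulation of* (1) *if and only if*

$$
\phi(x)-\phi(x')\leqslant M\|x-x'\|_1 \tag{7}
$$

*for every bilevel-feasible pair $(x,y)$ and every binary $x'$ with $\mathbb Y(x')\neq\varnothing$.*

*Proof* The implications (b) ⇒ (c) ⇒ (a) hold for every $M\geqslant0$. By Proposition 2, the model is therefore exact if and only if every bilevel-feasible pair satisfies (6). For such a pair, $d^\top y=\phi(x)$. Among the paths with $x^p=x'$, the smallest value of $d^\top y^p$ is $\phi(x')$. So (6) is equivalent to (7). □

Condition (7) is the exact penalty threshold of [12, Lemma 2], written for a minimizing follower. It does not depend on which exact diagram is used. In Example 1 it reads $M\geqslant1$, so the constant $\theta-L$ cannot be lowered in general.

## 5 Conclusions

We gave a self-contained proof that the bilinear and linear models of [10], built on an exact decision diagram, are exact reformulations of optimistic linear bilevel programs with bounded integer variables. One direction adds $M$ to the length of every closed arc and takes distances from the root. The other sums the arc constraints along an optimal open path. The first direction needs every encoded pair to satisfy the follower's constraints, while the second needs an optimal response to be encoded. This separation explains why restricted diagrams give dual bounds and exact diagrams give reformulations. The compilation algorithms and the pessimistic extension in [10] are separate results that we have not treated.
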